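# Image denoising near curved edges: the resolution limit of a grid in dimension $d\ge14$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polzehl and Spokoiny [(2003) *Ann. Statist.* **31** 30–57] showed that noisy observations on a planar grid with step $\delta$ determine an image at pixels much closer than $\delta$ to an edge of smoothness at most two. We ask how far this accuracy can be pushed for smoother, curved edges, and answer the question in dimension $d\ge14$. For a binary boundary fragment whose edge has Hölder smoothness $\gamma>2$ and uniformly positive definite Hessian, the minimax rate of edge estimation in the uniform norm is $\delta^{\min(\gamma,4)/2}$. For $\gamma\ge4$ the minimax mean squared error of denoising is of order $\delta^2$. The underlying count of grid points also settles, for $d\ge14$, the classical conjecture on lattice points in convex bodies: if the boundary is $C^{3,1}$ with positive curvature, the remainder is $O(R^{d-2})$, with no factor $R^\varepsilon$. We show further that it is $o(R^{d-2})$ for $C^\infty$ boundaries whose rational umbilics form a null set. Among analytic bodies of positive curvature, only rational ellipsoids attain the order $R^{d-2}$.

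*Key words and phrases.* Image and edge estimation, gridded design, minimax rate, lattice point problem.

## 1. Introduction

The accuracy with which an edge can be recovered from a noisy image depends on the design. With $n$ random design points in dimension $d$, an edge of smoothness $\gamma$ can be estimated at the rate $n^{-\gamma/(\gamma+d-1)}$, up to a logarithm; see Korostelev and Tsybakov (1993). On a grid with step $\delta=n^{-1/d}$, a flat edge can move by almost $\delta$ without changing the data. Hall and Raimondo (1998) showed that planar curves can nevertheless be located more accurately on average. Polzehl and Spokoiny (2003) proved that, for $d=2$ and $1<\gamma\le2$, pixels are restored correctly outside a band of width $(n^{-1}\log n)^{\gamma/(\gamma+1)}$ around the edge.

Such results rest on counting grid points in thin bands. In their Example 4.1, Polzehl and Spokoiny consider a band of width $C\delta^2$ around a circle and compare the number of pixels in it with its area. In the plane no such comparison holds for all circles, because sums of two squares have unbounded gaps. We show that in high dimension it holds for every sufficiently smooth edge of positive curvature, even locally, and that $\delta^2$ is the resolution limit of the grid.

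The width $\delta^2$ is also the critical scale of an old problem. For a convex body $\Omega\subset\mathbb R^d$ put
$$
\Delta_\Omega(R)=\sup_{z\in\mathbb R^d}\big|\#\big(\mathbb Z^d\cap(R\Omega+z)\big)-R^d\operatorname{vol}\Omega\big| .
$$
For smooth boundaries of positive curvature and $d\ge5$, the lattice point remainder is conjectured to be $O(R^{d-2})$; see Guo (2012). The ball shows that this order cannot be lowered. Hlawka (1950) obtained the exponent $d-2+2/(d+1)$, and Müller (1999) improved it. The best published exponent we know of is that of Guo (2012),
$$
d-2+\frac{d^2+3d+8}{d^3+d^2+5d+4}.
$$
For ellipsoids the conjecture was proved by Bentkus and Götze (1997) when $d\ge9$ and by Götze (2004) when $d\ge5$. The remainder is $o(R^{d-2})$ for irrational ellipsoids; see Bentkus and Götze (1999) and Götze (2004). Bodies of revolution were treated by Chamizo (1998). For $d\ge14$ we extend both results on ellipsoids to general convex bodies.

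In what follows $k=d-1$, $x=(x',x_d)$ and $\delta=1/N$. We observe
$$
Y_i=f_g(X_i)+\xi_i,\qquad f_g(x)=\mathbf 1\big(x_d\le g(x')\big), \tag{1.1}
$$
at the $n=N^d$ points $X_i$ of $\{\delta,2\delta,\dots,1\}^d$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$. The class $\Sigma(\gamma,P,\kappa)$, $\gamma>2$, consists of the functions $g$ on $[-1,2]^k$ with three properties:

- the partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $P$, and those of the top order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $P$;
- $\nabla^2g\ge\kappa I$;
- $1/4\le g\le3/4$ on $[0,1]^k$.

The main idea is a choice of window. Methods for quadrics detect bands of width $\delta^2$ on windows of size $\sqrt\delta$, but on such a window the cubic Taylor term of a general edge is far too large. A real cubic form in 13 variables, however, vanishes on some five-dimensional subspace. On a window of length $\sqrt\delta$ along this subspace and of thickness $\delta$ across it, the edge is a quadric up to $O(\delta^2)$. The subspace is usually irrational, so the grid points in the window do not form a lattice. We treat them by adapting the inequalities of Eskin, Margulis and Mozes (1998), which Buterus, Götze, Hille and Margulis (2022) applied to theta series, together with the gap principle of Bentkus and Götze (1997).

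Section 2 describes the estimator. Section 3 states the counting theorems and Section 4 the statistical results. Section 5 lists what remains open, and Section 6 contains the proofs.

## 2. Estimation procedure

Fix a constant $K_0$. Split $[0,1]^k$ into congruent cubes $V$ with side $h\in[K_0\sqrt\delta,2K_0\sqrt\delta]$. For each $V$, let $\hat p_V$ minimize
$$
\sum_{i:\,X_i'\in V}\big(Y_i-f_p(X_i)\big)^2
$$
over all polynomials $p$ of degree at most three. On $V$ let $\hat g$ be $\hat p_V$ truncated to $[0,1]$, and put $\hat f=f_{\hat g}$. The procedure does not use $\gamma$ or $\sigma$.

## 3. Counting grid points near an edge

The first result shows that a thin band contains about as many grid points as its volume predicts.

**Theorem 3.1.** *Let $d\ge14$ and $P,\kappa>0$. There are constants $C_0,C_1,\delta_0$ with the following property. Let $\delta\le\delta_0$, and let $V\subset\mathbb R^k$ be an axis-parallel cube with side $h\ge C_0\sqrt\delta$. Suppose that on the $\delta^{1/3}$-neighborhood of $V$ we have $\nabla^2g\ge\kappa I$, the second and third derivatives of $g$ are bounded by $P$, and the third derivatives are $P$-Lipschitz. Then for every $\eta\ge C_0\delta^2$,*
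$$
C_1^{-1}\,\eta h^k\delta^{-d}\le\#\{x\in\delta\mathbb Z^d:\ x'\in V,\ 0<x_d-g(x')\le\eta\}\le C_1\,\eta h^k\delta^{-d}.
$$

The global counterpart is the conjectured bound.

**Theorem 3.2.** *Let $d\ge14$, and let $\Omega\subset\mathbb R^d$ be a convex body whose boundary is $C^{3,1}$ with positive Gaussian curvature. Then $\Delta_\Omega(R)=O(R^{d-2})$.*

Call a boundary point a *rational umbilic* if its second fundamental form is a real multiple of the restriction to the tangent hyperplane of a quadratic form with rational coefficients.

**Theorem 3.3.** *Let $d\ge14$, and let $\Omega$ be a convex body whose boundary is $C^\infty$ with positive Gaussian curvature. If the rational umbilics have surface measure zero, then $\Delta_\Omega(R)=o(R^{d-2})$.*

**Corollary 3.4.** *Let $d\ge14$, and let $\Omega$ be a convex body whose boundary is real analytic with positive Gaussian curvature. Then $\Delta_\Omega(R)=o(R^{d-2})$ if and only if $\Omega$ is not an ellipsoid whose quadratic part is proportional to a rational form.*

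**Discussion.** The bounds in Theorem 3.1 are uniform in the slope of the edge, and no Diophantine condition is needed. Neither of its two scales can be reduced, as the paraboloids in Section 6.8 show. Theorem 3.3 identifies the obstruction at the scale $\delta^2$: the remainder can reach the order $R^{d-2}$ only if a part of the boundary of positive measure is osculated by quadrics with rational quadratic part.

## 4. Accuracy of estimation near an edge

Put $\psi_n=\delta^{\min(\gamma,4)/2}$. Uniform norms are taken over $[0,1]^k$.

### 4.1. Upper bounds

**Theorem 4.1.** *Let $d\ge14$ and $\gamma>2$, and let $K_0$ be large enough in terms of $d,P,\kappa$. There are $C,c>0$ such that, for large $n$ and all $g\in\Sigma(\gamma,P,\kappa)$,*
$$
\mathbf P_g\big(\|\hat g-g\|_\infty>C\psi_n\big)\le\exp(-cN^{k/2-1}).
$$
*Outside this event, every pixel with $|x_d-g(x')|>C\psi_n$ is restored exactly. If $\gamma\ge4$, then also*
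$$
\frac1n\sum_i\mathbf E_g\big(\hat f(X_i)-f_g(X_i)\big)^2\le C\delta^2 .
$$

### 4.2. Rate optimality

**Theorem 4.2.** *Let $d\ge2$, $\gamma>2$, $P\ge2$ and $0<\kappa\le1/(4k)$. There is $c>0$ such that, for large $n$ and all estimators $\tilde g,\tilde f$, the following hold with suprema over $\Sigma(\gamma,P,\kappa)$:*

1. $\sup_g\mathbf E_g\|\tilde g-g\|_\infty\ge c\psi_n$.
2. $\sup_g n^{-1}\sum_i\mathbf E_g(\tilde f(X_i)-f_g(X_i))^2\ge c\delta^2$.
3. *If $\gamma=4$ and $x^0$ is a grid point with $0.3\le x_d^0\le0.4$, then $\mathbf P_g(|\tilde f(x^0)-f_g(x^0)|\ge1/2)\ge c$ for some $g$ in the class with $|x_d^0-g(x^{0\prime})|\ge c\delta^2$.*

**Discussion.** For $d\ge14$ the upper and lower bounds agree up to constants, so $\hat g$ adapts to $\gamma$ without a logarithmic payment. Smoothness helps until $\gamma=4$. Beyond that point both risks stay at $\delta^2=n^{-2/d}$, whereas the random design rate keeps improving towards $n^{-1}$. For $\gamma=4$ the band of insensitivity of Polzehl and Spokoiny has width exactly of order $\delta^2$.

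## 5. Conclusions and outlook

For curved edges in dimension $d\ge14$, the resolution limit of a grid is the square of its step. We mention what the argument does not give.

*Lower dimensions.* We need a five-dimensional window for the integral in Lemma 6.5 to have the right order, and 13 variables to find that window. Our theorems say nothing new about upper bounds for $d\le13$, which includes planar and volume images.

*Estimation at a single pixel.* Theorem 4.1 bounds the band of insensitivity for every $\gamma>2$. We have shown that bound to be sharp only for $\gamma=4$.

*Computation.* The least squares fit searches over polynomially many labelings, but the degree of the polynomial is large. The estimator is meant to establish the rate.

## 6. Proofs

Write $e(u)=e^{2\pi iu}$ and $H=\sqrt N$, with $N$ large. A function is called *tame* if its derivatives of each fixed order, including order zero, are bounded uniformly in $N$ and in the other parameters.

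### 6.1. Cubic forms and lattices

Odd forms in many variables vanish on large real subspaces [Birch (1957)]. We need a specific bound. It comes from a characteristic class computation of the kind used by Debarre and Manivel (1998).

**Lemma 6.1.** *Every real cubic form in at least 13 variables vanishes on a five-dimensional subspace.*

*Proof.* It suffices to treat 13 variables. The form gives a section of $\operatorname{Sym}^3S^*$, where $S$ is the tautological bundle on the Grassmannian $\mathrm{Gr}_5(\mathbb R^{13})$. We show that the top Stiefel–Whitney class of this bundle is nonzero.

Let $x_1,\dots,x_5$ be the Stiefel–Whitney roots of $S$, with elementary symmetric functions $e_j$. Modulo 2 the class is $e_5^5\,\Pi$, where $\Pi=\prod_{i<j<l}(x_i+x_j+x_l)$. Since $e_5^5$ is dual to $\mathrm{Gr}_5(\mathbb R^8)$, it is enough that $\Pi e_2e_3$ have nonzero integral over $\mathrm{Gr}_5(\mathbb R^8)$.

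The mod 2 cohomology of a real Grassmannian is that of the complex one with degrees halved. We may therefore use the localization formula of Atiyah and Bott (1984), which is a polynomial identity over $\mathbb Z$, with the eight elements of $\mathbb F_8$ as weights. The integral equals
$$
\sum_{I\subset\mathbb F_8,\ |I|=5}\frac{(\Pi e_2e_3)(I)}{\prod_{a\in I,\,b\notin I}(a-b)} .
$$
Here $\Pi(I)\ne0$ exactly when $I\setminus\{0\}$ contains no line of the Fano plane. This means that $I$ consists of $0$ and the complement of a line. There are seven such sets. They are multiples of one another, and by homogeneity they contribute equal terms. One of them consists of $0$ and the roots of $z^4+z^2+z+1$, and for it $e_2=e_3=1$. So the sum is nonzero. □

For a lattice $\Gamma$, let $\alpha(\Gamma)$ be the maximum of $1/\operatorname{covol}(L)$ over all subgroups $L\subset\Gamma$, where the trivial subgroup has covolume 1. We use the following consequences of Minkowski's second theorem; see Cassels (1959).

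- The number of lattice points in the unit ball is $\asymp\alpha(\Gamma)$, and any ball of radius one contains $\lesssim\alpha(\Gamma)$ of them.
- If $L$ consists of the lattice points in the real span of the vectors shorter than 1, then $\alpha(\Gamma)\asymp1/\operatorname{covol}(L)$.
- A bounded linear map with bounded inverse changes $\alpha$ by a bounded factor.

On $\mathbb R^D=\mathbb R^5\times\mathbb R^5\times\mathbb R^{D-10}$ define
$$
a_\Lambda(p,q,z)=(p/\Lambda,\Lambda q,z),\qquad u_\tau(p,q,z)=(p,q-\tau p,z).
$$
Then $a_\Lambda u_\tau=u_{\Lambda^2\tau}a_\Lambda$, and $\alpha(a_\Lambda\Gamma)\le\Lambda^5\alpha(\Gamma)$ for $\Lambda\ge1$. Put $\beta=2/5$. The next lemma follows Eskin, Margulis and Mozes (1998).

**Lemma 6.2.** *For every $\varepsilon>0$, every lattice $\Gamma\subset\mathbb R^D$ and every $\Lambda\ge1$,*
$$
\int_0^1\alpha(a_\Lambda u_\tau\Gamma)^\beta\,d\tau\le C_\varepsilon\Lambda^\varepsilon\alpha(\Gamma)^\beta .
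$$

*Proof.* We first show that for nonzero $v\in\bigwedge^l\mathbb R^D$,
$$
\int_0^1|a_\Lambda u_\tau v|^{-\beta}d\tau\lesssim|v|^{-\beta}, \tag{6.1}
$$
uniformly in $\Lambda$. For $(p,q)\in\mathbb R^2$,
$$
\int_0^1\frac{d\tau}{p^2/\Lambda^2+\Lambda^2(q-\tau p)^2}\lesssim\frac1{p^2+q^2}.
$$
Indeed, the integral is at most $\pi/p^2$, and it is at most $4/q^2$ if $|q|\ge2|p|$. The same bound for vectors in $\mathbb C^2$ follows by taking the real or the imaginary part.

As an $SL_2(\mathbb R)$-module, $\bigwedge^l\mathbb R^D$ is a sum of modules $\operatorname{Sym}^j\mathbb R^2$ with $j\le5$. We may replace $v$ by its largest component, and the case $j=0$ is trivial. Otherwise factor the component as $v_1\cdots v_j$ with $v_i\in\mathbb C^2$. Then $|\gamma v|\asymp\prod_i|\gamma v_i|$ for all $\gamma\in SL_2(\mathbb R)$. Since $j\beta\le2$, Hölder's inequality gives (6.1).

Now fix $\Lambda_0\ge2$. Let $\omega\ge1$ bound the norms of $(a_{\Lambda_0}u_\tau)^{\pm1}$, $0\le\tau\le1$, on all exterior powers, and fix $0<\theta<\omega^{-2}$. Give a primitive subgroup $L$ of rank $l$ the value $\theta^{l(D-l)}/\operatorname{covol}(L)$. Let $\alpha^*(\Gamma)$ be the largest value.

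The maximum defining $\alpha^*(a_{\Lambda_0}u_\tau\Gamma)$ is attained at a subgroup whose value in $\Gamma$ is at least $\omega^{-2}\alpha^*(\Gamma)$. There is at most one such subgroup of each rank. For suppose that $L\ne L'$ are two of rank $l$, with $L\cap L'$ of rank $l-j$. The inequality
$$
\operatorname{covol}(L\cap L')\operatorname{covol}(L+L')\le\operatorname{covol}(L)\operatorname{covol}(L')
$$
then gives $\alpha^*(\Gamma)^2\ge\theta^{-2j^2}\omega^{-4}\alpha^*(\Gamma)^2$, a contradiction. By (6.1),
$$
\int_0^1\alpha^*(a_{\Lambda_0}u_\tau\Gamma)^\beta d\tau\le C\alpha^*(\Gamma)^\beta ,
$$
with $C$ independent of $\Lambda_0$.

Iterate this $j$ times with independent uniform variables $\tau_i$. The product of the maps is $a_{\Lambda_0^j}u_\tau$ with $\tau=\tau_1+\Lambda_0^{-2}\tau_2+\cdots$, and this $\tau$ has density 1 on $[1/2,1]$. The interval $[0,1/2]$ is handled by replacing $\Gamma$ with $u_{-1/2}\Gamma$. Finally choose $\Lambda_0^\varepsilon\ge C$ and note that $\alpha^*\asymp\alpha$ for this fixed $\Lambda_0$. □

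The factor $\Lambda^\varepsilon$ would spoil our results. We now trade it for a small power of the level.

**Lemma 6.3.** *Suppose that all nonzero vectors of $\Gamma$ have length $\gtrsim1$. For $\Lambda,\rho\ge1$, the set*
$$
E=\{\tau\in[0,1]:\alpha(a_\Lambda u_\tau\Gamma)\ge\Lambda^5/\rho\}
$$
*has measure $\lesssim\rho^{9/20}\Lambda^{-2}$.*

*Proof.* Write $\alpha_\Lambda(\tau)=\alpha(a_\Lambda u_\tau\Gamma)$. The set
$$
\mathcal P_\tau=\{(p,q,z)\in\Gamma:|p|\le\Lambda,\ |q-\tau p|\le1/\Lambda,\ |z|\le1\}
$$
has $\asymp\alpha_\Lambda(\tau)$ elements. Let $\tau,\tau'\in E$ and $s=|\tau-\tau'|>0$.

Points of $\mathcal P_\tau+\mathcal P_{\tau'}$ satisfy $|p|\le2\Lambda$, $|q-\tau p|\le2+s\Lambda$ and $|z|\le2$. Since $\Gamma$ is separated, there are $\lesssim\Lambda^5(1+s\Lambda)^5$ of them. Two representations of the same sum differ by a lattice point with $|p|\le4/(s\Lambda)$, $|q-\tau p|\le2$ and $|z|\le2$. So each sum has $\lesssim(1+1/(s\Lambda))^5$ representations. Comparing with $\#\mathcal P_\tau\,\#\mathcal P_{\tau'}\gtrsim\Lambda^{10}\rho^{-2}$ gives
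$$
\rho^{-2/5}\lesssim s+\frac1{s\Lambda^2}.
$$
Hence, for a suitable integer $M\asymp\rho^{1/5}$, either $s>M^{-2}$ or $s\le M^2\Lambda^{-2}$.

We claim that
$$
\int_E\alpha_\Lambda^\beta\lesssim M^{2\varepsilon}. \tag{6.2}
$$
If $M^2>\Lambda$, this is Lemma 6.2. Otherwise split $[0,1]$ into closed intervals $I$ of length $M^{-2}$. If $E\cap I$ is nonempty, it lies in $[\tau_I,\tau_I+M^2\Lambda^{-2}]$ for some $\tau_I\in I$. For $\tau=\tau_I+yM^2\Lambda^{-2}$ we have $a_\Lambda u_\tau=a_Mu_y\,a_{\Lambda/M}u_{\tau_I}$. Lemma 6.2 therefore gives
$$
\int_{E\cap I}\alpha_\Lambda^\beta\lesssim M^{2+\varepsilon}\Lambda^{-2}\alpha_{\Lambda/M}(\tau_I)^\beta\le M^{\varepsilon-2}\alpha_M(\tau_I)^\beta\lesssim M^\varepsilon\int_I\alpha_M^\beta .
$$
The second step uses $\alpha_{\Lambda/M}\le(\Lambda/M^2)^5\alpha_M$. The third uses that $\alpha_M$ varies by a bounded factor on $I$. Summing over $I$ and applying Lemma 6.2 again proves (6.2).

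On $E$ we have $\alpha_\Lambda^\beta\ge\Lambda^2\rho^{-2/5}$. Taking $\varepsilon=1/8$ finishes the proof. □

### 6.2. Quadratic exponential sums

Let $r\in\{k,d\}$. For a symmetric matrix $Q$ and an invertible matrix $B$, both $r\times r$, define
$$
\Gamma(B,Q)=\{(B^{-1}m,\,B^\top(\nu-Qm)):m,\nu\in\mathbb Z^r\},\qquad
\varphi(B,Q)=\left(\frac{\alpha(\Gamma(B,Q))}{|\det B|}\right)^{1/2}.
$$

**Lemma 6.4.** *If $\Psi$ is tame and supported in the unit ball, then uniformly in $x_1,b\in\mathbb R^r$,*
$$
\Big|\sum_{x\in\mathbb Z^r}\Psi\big(B^{-1}(x-x_1)\big)\,e\big(\tfrac12x^\top Qx+b\cdot x\big)\Big|\lesssim|\det B|\,\varphi(B,Q).
$$

*Proof.* Square the sum and let $m$ be the difference of the two summation variables. For fixed $m$ the phase is linear, with frequency $Qm$. Poisson summation bounds the square by a constant times
$$
|\det B|\sum_{|B^{-1}m|\le2}\ \sum_\nu\big(1+|B^\top(\nu-Qm)|\big)^{-r-1}\lesssim|\det B|\,\alpha(\Gamma(B,Q)). \qquad\square
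$$

**Lemma 6.5.** *Let $\|Q\|\lesssim1$, and let $Q\gtrsim I$ on a five-dimensional subspace $W$. Let $1\le J\le H$, and let $B$ act as $H$ on $W$ and as $J$ on $W^\perp$. Suppose that the nonzero vectors of $\Gamma(JI,\tau_0Q)$ have length $\gtrsim1$. Then*
$$
\int_{\tau_0}^{\tau_0+J^{-2}}\varphi(B,\tau Q)\,d\tau\lesssim J^{-r/2}N^{-1}. \tag{6.3}
$$
*If $J=1$, the condition on $\Gamma(JI,\tau_0Q)$ always holds, and for $0<\eta\le1$,*
$$
\int_{\tau_0}^{\tau_0+1}\min\{\eta,\varphi(B,\tau Q)\}\,d\tau\lesssim\eta^{1/10}N^{-1}. \tag{6.4}
$$

*Proof.* Using the $Q$-orthogonal complement of $W$, choose a matrix $U$ with $U^{\pm1}$ bounded, $U(\mathbb R^5\times0)=W$ and $U^\top QU=I_5\oplus Q'$. Put $B_1=U\operatorname{diag}(HI_5,JI_{r-5})$. Then $B^{-1}B_1$ and its inverse are bounded, so we may replace $B$ by $B_1$.

Let $\Gamma=\Gamma(JU,\tau_0Q)$, $\Lambda=H/J$ and $\tau=\tau_0+yJ^{-2}$. Take for $p$ and $q$ the first five coordinates of the two components of $\Gamma$. Then $\Gamma(B_1,\tau Q)$ equals $a_\Lambda u_y\Gamma$, up to a bounded shear of the remaining coordinates. Thus
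$$
\varphi(B,\tau Q)\asymp J^{-r/2}F(y),\qquad F(y)=\big(\Lambda^{-5}\alpha(a_\Lambda u_y\Gamma)\big)^{1/2}\lesssim1 .
$$
By Lemma 6.3, the set $\{F>s\}$ has measure $\lesssim s^{-9/10}\Lambda^{-2}$. Integrate over $s$ and use $J^{-2}\Lambda^{-2}=1/N$. □

The next lemma is needed only for Theorem 3.3. It says that a large value of $\varphi$ has a rational cause. A subspace $L\subset\mathbb R^{2r}$ is *isotropic* if $\nu\cdot m'=\nu'\cdot m$ for all $(m,\nu),(m',\nu')\in L$. If $L$ is also rational, there is a rational symmetric form $A_L$ on $\mathbb R^r$ with $A_L(m,m')=\nu\cdot m'$ for all such pairs.

**Lemma 6.6.** *Let $\|Q\|\le K$, let $B$ be symmetric with eigenvalues at least 1, and suppose $\varphi(B,Q)\ge\eta$. There are a constant $C$ and a finite list of rational isotropic subspaces, both depending only on $r,K,\eta$, such that some $L$ in the list has the following property. If $b\ge C$ and $v$ is a unit vector in the span of the eigenvectors of $B$ with eigenvalues at least $b$, then some $(m,\nu)\in L$ satisfies*
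$$
|m-v|\le C/b,\qquad|B(\nu-Qm)|\le C/b .
$$

*Proof.* Constants here may depend on $r,K,\eta$. The map $\mathcal M(m,\nu)=(B^{-1}m,B(\nu-Qm))$ is symplectic. Let $L$ be the real span of the integer vectors whose images are shorter than 1. The symplectic product of two such vectors is an integer of modulus less than 1, so $L$ is isotropic.

Let $\mathbf p$ be the exterior product of a basis of $\mathcal M(L\cap\mathbb Z^{2r})$. Then $|\mathbf p|\lesssim1/\det B$. Work in an eigenbasis of $B$, with eigenvalues $b_i$. The map $\operatorname{diag}(B,B^{-1})$ multiplies each coordinate $\mathbf p_I$ by a weight $w_I\le\det B$. The resulting vector has length $\asymp\operatorname{covol}(L\cap\mathbb Z^{2r})\ge1$. It follows that this covolume is bounded, which leaves finitely many $L$. It also follows that some $I$ has $|\mathbf p_I|\asymp|\mathbf p|$ and $w_I\asymp\det B$.

The first relation shows that $\mathcal ML$ is the graph of a bounded linear map over the coordinates in $I$. The second shows that $I$ contains every coordinate of the first component for which $b_i$ exceeds a constant.

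Choose $(m,\nu)\in L$ so that $\mathcal M(m,\nu)$ has the same $I$-coordinates as $(B^{-1}v,0)$. Then $|\mathcal M(m,\nu)|\lesssim1/b$. The vector $B^{-1}(m-v)$ has length $\lesssim1/b$ and is supported where $b_i\lesssim1$. Hence $|m-v|\lesssim1/b$. □

### 6.3. The main estimate

Let $H_0\ge H$. Let $w$ be supported in a ball of radius $H_0$ in $\mathbb R^k$, with $|\nabla^jw|\lesssim H^{-j}$ for all $j\ge0$. On the concentric ball of radius $2H_0$, let $G$ be smooth with
$$
\nabla^2G\gtrsim N^{-1}I,\qquad|\nabla^jG|\lesssim N^{1-j}\ \ (j=2,3),\qquad|\nabla^jG|\lesssim N^{-1-j/2}\ \ (j\ge4). \tag{6.5}
$$
Put $S(t)=\sum_{x\in\mathbb Z^k}w(x)e(tG(x))$.

**Proposition 6.7.** *Let $k\ge13$ and fix $K\ge1$. For $1\le T\le KN$,*
$$
\sum_{T\le t\le2T}|S(t)|\lesssim H_0^k\Big\{(T/N)^{k/2-1}+T\,(TH_0^2/N)^{-k/2}\Big\}.
$$

*Proof.* Write $\tau=t/N$.

*The case $T\le H$.* Here we use van der Corput's argument. By Poisson summation, $S(t)=\sum_\nu\int w\,e(\phi_\nu)\,dx$ with $\phi_\nu=tG-\nu\cdot x$. In the variable $\tau^{1/2}x$, the weight is tame and the derivatives of $\phi_\nu$ of order at least two are bounded. In that variable, integrate by parts repeatedly with the operator $(1+|\nabla\phi_\nu|^2)^{-1}(1+\nabla\phi_\nu\cdot\nabla/2\pi i)$. This gives
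$$
|S(t)|\lesssim\int_{\operatorname{supp}w}\sum_\nu\big(1+\tau^{-1/2}|t\nabla G(x)-\nu|\big)^{-k-1}dx .
$$
The map $x\mapsto t\nabla G(x)$ is injective, has Jacobian $\asymp\tau^k$, and takes values in a ball of radius $O(\tau H_0)$. As a function of $t\nabla G(x)$, the integrand is periodic with mean $O(\tau^{k/2})$. Therefore
$$
|S(t)|\lesssim\tau^{-k/2}(1+\tau H_0)^k\lesssim H_0^k\{\tau^{k/2}+(\tau H_0^2)^{-k/2}\}.
$$
Summing over $t$ and using $T^2\le N$ proves the claim.

*The case $T>H$.* A smooth partition of unity splits $w$ into $O((H_0/H)^k)$ pieces, each supported in a ball of radius $H$. Consider one piece, with center $x_0$. By Lemma 6.1, the trilinear form $\nabla^3G(x_0)$ vanishes on a five-dimensional subspace $W$. Put $J=\max(1,N/T)$, and let $B$ act as $H$ on $W$ and as $J$ on $W^\perp$.

Let $\chi$ be a smooth bump supported in the unit ball, with integral 1. We cut the sum into translates of the ellipsoid defined by $B$, using
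$$
1=|\det B|^{-1}\int\chi\big(B^{-1}(x-x_1)\big)\,dx_1 . \tag{6.6}
$$
With $Q(x_1)=N\nabla^2G(x_1)$, write
$$
tG(x_1+v)=(\text{affine in }v)+\tfrac\tau2v^\top Q(x_1)v+\mathcal E(v),
$$
where $\mathcal E$ vanishes to second order at $0$.

We claim that $y\mapsto\mathcal E(By)$ is tame on the unit ball. Its derivatives of order $j\ge4$ are $O(tN^{-1-j/2}H^j)=O(1)$. In its third derivatives we may replace $\nabla^3G$ by $\nabla^3G(x_0)$, at a cost $O(tN^{-3}H^4)=O(1)$. A term that remains has at least one argument in $W^\perp$, so it is $O(tN^{-2}H^2J)=O(1)$. The lower derivatives are then bounded as well.

We can thus absorb $e(\mathcal E)$ into the weight. Lemma 6.4 gives, for this piece,
$$
|S(t)|\lesssim\int_{|x_1-x_0|\le2H}\varphi\big(B,\tau Q(x_1)\big)\,dx_1 , \tag{6.7}
$$
where only points $x_1$ within distance $H$ of the support of $w$ are included. Since $\|B^\top QB\|\lesssim N$, changing $\tau$ by at most $1/N$ changes $\varphi$ by a bounded factor. So the sum over $t$ is at most a constant times $N$ times an integral over $\tau\asymp T/N$. This range is covered by $O(J)$ intervals of length $J^{-2}$.

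It remains to check the hypothesis of Lemma 6.5 when $J>1$, so that $\tau_0\asymp1/J$. Suppose $|m|\le cJ$ and $J|\nu-\tau_0Qm|\le c$ with $c$ small. Then $|\nu|<1$, so $\nu=0$. Hence $|m|\lesssim c$, so $m=0$.

By (6.3), the piece contributes $\lesssim H^kJ^{1-k/2}$. Summing over the pieces completes the proof. □

### 6.4. Proofs of Theorems 3.1 and 3.2

Both proofs begin by smoothing. Convolve a $C^{3,1}$ function $g$, at scale $N^{-1/2}$, with a smooth compactly supported kernel that reproduces cubic polynomials. The result $g_N$ satisfies
$$
|g-g_N|\lesssim N^{-2},\qquad\nabla^2g_N=\nabla^2g+O(N^{-1}),\qquad|\nabla^jg_N|\lesssim N^{(j-4)_+/2}\quad(j\ge2).
$$
So $G(x)=Ng_N(x/N)$ and its translates satisfy (6.5).

*Proof of Theorem 3.1.* By subdivision we may assume $C_0\le h/\sqrt\delta\le2C_0$ and $C_0\le\eta/\delta^2\le2C_0$. For large $C_0$, the band lies between two bands along $g_N$, of widths $\eta/2$ and $2\eta$. Bound the indicator of $NV$ from above and below by nonnegative smooth bumps $w$ at scale $H_0\asymp C_0H$. We must then estimate
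$$
\sum_xw(x)\,\mathbf 1\big(G(x)\in I\bmod1\big),
$$
where $I$ is an interval of length $\lambda\asymp C_0/N$.

Selberg's majorant and minorant of $I$ of degree $M=\lceil2/\lambda\rceil$ have constant terms in $[\lambda/2,3\lambda/2]$, and their other coefficients are $O(\lambda)$; see Montgomery (1994), Chapter 1. The constant terms contribute $\asymp\lambda H_0^k$. By Proposition 6.7, the other terms contribute
$$
\lesssim\lambda\sum_{1\le t\le M}|S(t)|\lesssim\lambda H_0^k\big(C_0^{1-k/2}+C_0^{-k}\big).
$$
The implied constants do not depend on $C_0$. Taking $C_0$ large proves the theorem. □

*Proof of Theorem 3.2.* Put $N=R$. Take a fine smooth partition of unity near $\Omega$, and consider the remainder weighted by one of its members, $\chi_0((\cdot-z)/N)\ge0$. If the support of $\chi_0$ misses the boundary, Poisson summation gives $O(1)$.

Otherwise, after permuting and reflecting coordinates, $\Omega$ is locally $\{x_d\ge g(x')\}$ with $\nabla^2g\gtrsim I$. The weighted count lies between those for $g_N\pm CN^{-2}$, and the weighted volumes differ by $O(N^{d-2})$. So we may replace $g$ by one of these two functions.

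Let $G(x)=z_d+Ng((x-z')/N)$. Let $\mathrm b_1(u)=u-\lfloor u\rfloor-1/2$, and let $\mathrm b_2$ be the second periodic Bernoulli function. The Euler–Maclaurin formula shows that the weighted count in the column over $x\in\mathbb Z^k$ equals the corresponding integral plus
$$
-w(x)\,\mathrm b_1(-G(x))+N^{-1}w_1(x)\,\mathrm b_2(-G(x))+O(N^{-2}). \tag{6.8}
$$
Here $w\ge0$ and $w_1$ are the values on the graph of $\chi_0$ and of a constant multiple of $\partial_d\chi_0$. They satisfy the conditions of Section 6.3 with $H_0\asymp N$.

The column integral is $N$ times a compactly supported function of $(x-z')/N$ with bounded $C^4$ norm. Its sum over $x$ therefore equals the weighted volume up to $O(N^{d-4})$. The last two terms of (6.8) contribute $O(N^{k-1})$.

For the first term we use the theorem of Vaaler (1985). There are functions $c^\pm$, continuous on $\mathbb R\setminus\{0\}$ and vanishing outside $[-1,1]$, with $|c^\pm(\tau)|\lesssim1/|\tau|$, such that for every integer $M\ge1$,
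$$
-\frac1{2M}+\frac1M\sum_{t\ne0}c^-(t/M)e(tu)\le\mathrm b_1(u)\le\frac1{2M}+\frac1M\sum_{t\ne0}c^+(t/M)e(tu). \tag{6.9}
$$
Take $M=\lceil N\rceil$ and apply Proposition 6.7 for dyadic $T$. The first term of (6.8) contributes
$$
\lesssim N^{k-1}+N^k\sum_{T\le M}\big\{T^{-1}(T/N)^{k/2-1}+(TN)^{-k/2}\big\}\lesssim N^{k-1}=N^{d-2}. \qquad\square
$$

### 6.5. Proof of Theorem 3.3

We keep the notation of the last proof. No smoothing is needed now, and $|\nabla^jG|\lesssim N^{1-j}$ for all $j\ge1$. All estimates below are uniform in $z$.

*Reduction.* The function $\mathrm b_2$ has mean zero and an absolutely convergent Fourier series. For each fixed $t\ne0$, Proposition 6.7 shows that the sum $S(t)$ formed with $w_1$ is $o(N^k)$. So the second term of (6.8) contributes $o(N^{k-1})$.

Apply (6.9) with $M=\lceil KN\rceil$. The constant term contributes $O(N^{k-1}/K)$. By Proposition 6.7, the frequencies $0<|t|\le\varepsilon N$ contribute $N^{k-1}(O(\varepsilon^{k/2-2})+o(1))$. On the other frequencies $\sum|S(t)|\lesssim_KN^k$, so the coefficients may be approximated uniformly by a smooth function of $t/N$. By conjugation it therefore suffices to prove
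$$
\sum_tc(t/N)S(t)=o(N^k)\qquad\text{for each }c\in C_c^\infty(0,\infty). \tag{6.10}
$$

Let $I\subset(0,\infty)$ be a compact interval containing the support of $c$ in its interior. Split $w$ into pieces at scale $H$ as before, and let $\Sigma_0$ be the part of (6.10) coming from the piece with center $x_0$. By (6.7) and (6.3), $\Sigma_0=O(H^k)$. Fix $0<\eta<1$. We show that
$$
|\Sigma_0|\le\big(C\eta^{1/10}+o(1)\big)H^k \tag{6.11}
$$
for all but a vanishing fraction of the pieces, with $C$ independent of $\eta$. This implies (6.10).

Put $Q_0=N\nabla^2G(x_0)$ and $\Theta=N^2\nabla^3G(x_0)$, and let $W$ be a five-dimensional subspace on which $\Theta$ vanishes. For $v\in\mathbb R^k$, decompose the bilinear form $\Theta(\cdot,\cdot,v)$ on $W$ orthogonally:
$$
\Theta(\cdot,\cdot,v)|_W=\ell(v)\,Q_0|_W+\Theta_v^\perp .
$$
The linear form $\ell$ is bounded and vanishes on $W$. Put $J=N^{1/4}$.

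*Case 1: the linear map $v\mapsto\Theta_v^\perp$ has norm at least $1/J$.* We use (6.7) with $B$ acting as $H$ on $W$ and as 1 on $W^\perp$. Call $x_1$ *resonant* if $\varphi(B,\tau Q(x_1))\ge\eta$ for some $\tau\in I$.

Let $x_1,x_1'$ be resonant, with parameters $\tau,\tau'$ and with the same subspace $L$ in Lemma 6.6. Put $\mathcal D=\tau Q(x_1)-\tau'Q(x_1')$. In this paragraph constants may depend on $\eta$. For unit vectors $v,v'\in W$, take the elements $(m,\nu)$ and $(m',\nu')$ of $L$ that the lemma provides for $x_1$ and $x_1'$, with $b=H$. By isotropy,
$$
\mathcal D(m,m')=(\nu'-\tau'Q(x_1')m')\cdot m-(\nu-\tau Q(x_1)m)\cdot m'=O(1/N),
$$
because $|B^{-1}m|,|B^{-1}m'|\lesssim1/H$. Hence
$$
\|\mathcal D|_W\|\lesssim N^{-1}+\|\mathcal D\|/H .
$$
Also $\mathcal D=(\tau-\tau')Q_0+O(1/H)$, and $Q_0$ is definite. It follows that $|\tau-\tau'|\lesssim1/H$ and $\|\mathcal D|_W\|\lesssim1/N$. Taylor's formula now gives
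$$
\mathcal D=(\tau-\tau')Q_0-\tau'N^{-1}\Theta(\cdot,\cdot,x_1'-x_1)+O(1/N).
$$
Restricting to $W$ and projecting away from $Q_0|_W$, we get $\|\Theta^\perp_{x_1'-x_1}\|\lesssim1$.

Thus the resonant points lie in $O_\eta(1)$ slabs of width $O_\eta(J)$. By (6.3) they contribute $O_\eta(JH^{k-1})=o(H^k)$. By (6.4) the other points contribute $O(\eta^{1/10}H^k)$. This proves (6.11) in Case 1.

*Case 2: the norm is less than $1/J$.* Here we exploit cancellation in $t$, by returning to a sum over $\mathbb Z^d$. Put $F(x,y)=N(G(x)-y)$. Poisson summation in $t$ gives
$$
\sum_tc(t/N)e(tG(x))=N\sum_{y\in\mathbb Z}\int c(\tau)\,e(\tau F(x,y))\,d\tau .
$$
The integral decays rapidly in $F$. So, with negligible error, we may insert a smooth cutoff $\chi_1(G(x)-y)$ that is supported in $[-1,1]$ and equals 1 near 0. Substitute $\tau\mu$ for $\tau$, where $\mu=1-\ell(x-x_0)/N$. Then
$$
\Sigma_0=N\int_I\sum_{(x,y)\in\mathbb Z^d}w(x)\,\chi_1(G(x)-y)\,\mu\,c(\tau\mu)\,e(\tau\mu F)\,d\tau+o(H^k). \tag{6.12}
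$$

Let $\iota v=(v,\nabla G(x_0)\cdot v)$, so that $\mathcal T=\iota\mathbb R^k$ is the tangent hyperplane. Introduce coordinates $(v,s)$ by
$$
(x,y)=(x_0,G(x_0))+\iota v+(0,s).
$$
The amplitude in (6.12) is a tame function of $(v/H,s)$ with bounded support. On that support,
$$
\mu F=-Ns+\ell(v)s+\tfrac12Q_0(v,v)+\tfrac1{6N}\widetilde\Theta(v,v,v)+(\text{a tame function of }v/H),
$$
where $\widetilde\Theta$ is the symmetric trilinear form with $\widetilde\Theta(v,v,v)=\Theta(v,v,v)-3\ell(v)Q_0(v,v)$. The form $\widetilde\Theta$ vanishes on $W$, and $\widetilde\Theta(\cdot,\cdot,v)|_W=\Theta_v^\perp$ has norm at most $|v|/J$.

This allows a thicker window. Let $B'$ act as $H$ on $\iota W$, as $J$ on the orthogonal complement of $\iota W$ in $\mathcal T$, and as 1 on $\mathcal T^\perp$. Let $B$ act as $H$ on $\iota W$ and as 1 on its orthogonal complement. Cut the sum in (6.12) by (6.6), using $B'$. The centers $(v_1,s_1)$ fill a set of volume $O(H^k)$.

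On each window the term $\widetilde\Theta(v-v_1,v-v_1,v-v_1)/N$ is tame in the rescaled variables. Indeed, the terms with two arguments in $W$ are $O(H^2J\cdot J^{-1}/N)$, and those with fewer are $O(HJ^2/N)$. The remaining phase is $\tau$ times a quadratic polynomial whose Hessian is
$$
Q_1:(v,s)\mapsto Q_0(v,v)+2\ell(v)s+N^{-1}\widetilde\Theta(v,v,v_1).
$$
The form $Q_1$ is bounded, and $Q_1(\iota v,\iota v)=Q_0(v,v)+O(|v|^2/H)$.

By Lemma 6.4, the sum over a window, divided by $\det B'$, is $\lesssim\varphi(B',\tau Q_1)$. Cutting the window once more, now using $B$, shows that it is also $\lesssim\varphi(B,\tau Q_1)$. If $\varphi(B',\tau Q_1)<\eta$ for all centers and all $\tau\in I$, then (6.4) gives (6.11).

Otherwise apply Lemma 6.6 with $B'$ and $b=J$. For some $\tau\in I$ and some $L$ in a fixed finite list,
$$
\tau Q_0(v,v')=A_L(\iota v,\iota v')+O_\eta(|v||v'|/J).
$$
Here $Q_0$ is the Hessian of $g$ at $(x_0-z')/N$. Let $Z$ be the set of points in the closed chart at which this relation holds exactly, for some $\tau\in I$ and some $L$ in the list. Then $Z$ is compact and consists of rational umbilics, so it has measure zero. By compactness, $(x_0-z')/N$ lies within $o(1)$ of $Z$. Such pieces form a vanishing fraction of all pieces. □

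### 6.6. Proof of Corollary 3.4

Suppose that $\Delta_\Omega(R)$ is not $o(R^{d-2})$. By Theorem 3.3 and countability, there is a rational symmetric matrix $A\ne0$ whose restriction to the tangent hyperplane is proportional to the second fundamental form on a set of positive measure. By analyticity this holds on the whole boundary. So for the unit normal $\mathbf n$ and an analytic function $\mu$,
$$
Av\cdot v'=\mu\,d\mathbf n(v)\cdot v'\qquad\text{for all tangent }v,v'.
$$

Put $b(x)=Ax-\mu\mathbf n$ on $\partial\Omega$. Then $db=\zeta\,\mathbf n$ for a 1-form $\zeta$. The tangential part of $d(db)=0$ reads $\zeta\wedge d\mathbf n=0$. Since $d\mathbf n$ is injective and $k\ge2$, this forces $\zeta=0$. Thus $b$ is constant, and $x\cdot Ax-2b\cdot x$ is constant on $\partial\Omega$. Every line through the interior of $\Omega$ meets the boundary twice, so $A$ is definite. Hence $\Omega$ is an ellipsoid with quadratic part $A$.

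Conversely, take a rational ellipsoid and choose $z$ so that $R\Omega+z$ is centered at the origin. A positive definite integral form takes $O(R^2)$ values on the $\asymp R^d$ lattice points in a dyadic shell. So the counting function has jumps of size $\gtrsim R^{d-2}$ at arbitrarily large radii. □

### 6.7. Proof of Theorem 4.1

Fix a cube $V$. Let $p_0$ be the Taylor polynomial of $g$ at the center of $V$, of degree 2 if $\gamma\le3$ and of degree 3 otherwise. Then $|g-p_0|<\eta_0$ on $V$, where $\eta_0\asymp\psi_n$ may be taken to be at least $C_0\delta^2$. For small $\delta$, Theorem 3.1 applies to $p_0$ and its vertical shifts, with constants $\kappa/2$ and $CP$.

Let $\mathcal N(p,q)$ be the number of design points over $V$ at which $f_p\ne f_q$, and put $n_V=h^k\delta^{-d}$. Theorem 3.1 gives $\mathcal N(p_0,g)\lesssim\eta_0n_V$.

Let $p$ be a polynomial of degree at most three with $\sup_V|p-p_0|\ge A\eta_0$, where $A\ge2$ is a constant. By equivalence of norms on such polynomials, $p-p_0$ has constant sign and modulus at least $A\eta_0/2$ on a subcube of side $c_dh$. If $K_0\ge C_0/c_d$, Theorem 3.1 applies on this subcube and gives $\mathcal N(p,p_0)\gtrsim A\eta_0n_V$. Choose $A$ so large that $\mathcal N(p,p_0)\ge4\mathcal N(p_0,g)$.

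If $p$ fits the data at least as well as $p_0$, then
$$
2\sum_{X_i'\in V}\xi_i(f_p-f_{p_0})(X_i)\ge\mathcal N(p,g)-\mathcal N(p_0,g)\ge\tfrac12\mathcal N(p,p_0).
$$
This event has probability at most $\exp(-\mathcal N(p,p_0)/32\sigma^2)$, and $\mathcal N(p,p_0)\gtrsim\delta^2n_V\gtrsim N^{k/2-1}$.

The sets $\{x_d\le p(x')\}$ are half-spaces in a fixed space of monomials, so they produce at most $n^C$ labelings of the design. A union bound over labelings and cubes proves the first assertion.

Let $\gamma\ge4$. Outside the exceptional event, all wrongly restored pixels lie within vertical distance $C\delta^2$ of the edge. By Theorem 3.1 with $V=[0,1]^k$, there are $O(\delta^2n)$ such pixels. □

### 6.8. Proof of Theorem 4.2

Let $a=1/(4k)$, let $x^0$ be a grid point, and put
$$
g_0(x')=b+a|x'-x^{0\prime}|^2,\qquad0.3\le b\le0.45 .
$$
Then $g_0$ lies in $\Sigma(\gamma,P,\kappa)$, and it stays there after a perturbation of sufficiently small Hölder norm. Let $0\le\phi\le1$ be a smooth bump supported in the ball of radius $1/2$, with $\phi(0)=1$. Below, $c$ is a small constant.

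*Part 1.* If $\gamma\le4$, take $b$ halfway between two grid levels. Adding $c\delta^{\gamma/2}\phi((x'-x^{0\prime})/\sqrt\delta)$ to $g_0$ changes no pixel.

If $\gamma>4$, take $b\in\delta\mathbb Z$. At all grid points $x_d-g_0(x')\in a\delta^2\mathbb Z$, so adding the constant $a\delta^2/2$ changes no pixel.

In both cases two edges at distance $\gtrsim\psi_n$ produce the same law of the data.

*Part 2.* Let $b$ run through $N/a$ consecutive multiples of $a\delta^2$. For each of the $N^k$ grid columns, exactly one of these values puts a grid point on the graph of $g_0$. So for some $b$ the graph contains at least $aN^{d-2}$ grid points $X_i$.

For any subset of these points, subtract from $g_0$ the disjointly supported bumps $c\delta^\gamma\phi((x'-X_i')/\delta)$. The result stays in the class, and exactly the chosen pixels change value. Under the uniform prior on subsets, each of these pixels has Bayes squared risk at least a constant depending on $\sigma$. Dividing by $n$ gives the bound $c\delta^2$.

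*Part 3.* Take $b=x_d^0$ and $g_\pm=g_0\pm c\delta^2\phi((x'-x^{0\prime})/\sqrt\delta)$ with $c<a$. Over the support of the bump, every grid point other than $x^0$ is at vertical distance at least $a\delta^2$ from the graph of $g_0$. So the two images differ only at $x^0$. The problem reduces to testing $\mathcal N(0,\sigma^2)$ against $\mathcal N(1,\sigma^2)$ from one observation, and the assertion follows. □
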